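# Entropy Tensorises under Epistemic Independence Exactly for Density Ratio Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Much of the concentration theory for independent variables rests on the tensorisation of entropy. We determine when this property survives for finite-valued variables whose marginals are credal sets. The independent natural extension is the only independent product that can have it, and does have it when the marginals are *density ratio classes*: sets defined by bounds on ratios of probabilities of outcomes. These include all models for binary variables. Conversely, if entropy tensorises for every number of copies of a marginal, then that marginal is a density ratio class. For any other marginal with non-empty interior, the best constant in the inequality grows at least exponentially with the number of copies. For density ratio marginals, we obtain versions of Marton's transport inequality and of the Efron–Stein inequality with their classical constants, and of Talagrand's convex distance inequality with constant 1/6.

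**Key words:** Epistemic independence, independent natural extension, density ratio class, relative entropy, concentration of measure.

## 1 Motivation

De Cooman, Miranda and Zaffalon [7] ask how independence as a *judgement* of mutual irrelevance relates to independence as a *formal property* of a joint model. They construct the least-committal model expressing the judgement, the independent natural extension, and show that it factorises. It therefore obeys the weak law of large numbers of [6]. Sharper bounds for sums are given by Cozman [3], and vector-valued sums are treated in [16].

Factorisation does not single out this model, because the strong product factorises too. Nor is it the property that drives the modern theory of non-linear functions of independent variables. That role belongs to the *tensorisation of entropy* [2,12]: a joint distribution is no further from a product, in relative entropy, than the sum of the average divergences of its one-variable conditionals from the factors. This is a quantitative form of the epistemic definition. It says that if the other variables are nearly irrelevant to each single one, then the joint is nearly independent, with no loss as the number of variables grows.

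We determine when this remains true for imprecise marginals. One cannot apply the classical theory to each element of the credal set, because these elements include mixtures of different products, which do not concentrate. As far as we know, the published concentration results for epistemic independence concern sums.

After fixing notation in Sec. 2, we prove in Sec. 3 that entropy tensorises for the independent natural extension of density ratio classes, and for no other independent product of them. The proof repairs a joint distribution one variable at a time. Repairs of this kind are known from monotonicity and Lipschitz testing [9,11]. Ours uses information projections, which gives a substitute for the chain rule.

In Sec. 4 we combine this with the methods of Marton [13] and of Boucheron, Lugosi and Massart [1,2]. The result is dimension-free concentration for density ratio marginals, including a version of Talagrand's convex distance inequality [17].

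In Sec. 5 we prove the converse, for identical marginals. When the marginal has non-empty interior the failure is complete: there are joints that violate the irrelevance judgements by an arbitrarily small total amount, yet are almost certain of an event with almost zero upper probability. This happens already for linear-vacuous mixtures on three outcomes.

We assume familiarity with the basics of coherent lower previsions [19].

## 2 Set-up and Basic Notation

Let $N=\{1,\dots,s\}$. Each variable $X_n$ takes values in a finite set $\mathscr X_n$ and has a coherent lower prevision $\underline P_n$ with credal set $\mathscr M_n$. We identify linear previsions with mass functions, and events with their indicators. The *cone* of a credal set consists of the non-negative multiples of its elements, and $\mathscr C_n$ denotes the cone of $\mathscr M_n$. 'Positive' means strictly positive everywhere.

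We delete all outcomes of upper probability zero. This affects none of our statements, and ensures that every $\mathscr M_n$ has a positive element.

An *$n$-fibre* of $\mathscr X_N:=\times_{n\in N}\mathscr X_n$ is a set obtained by fixing all variables except $X_n$. The $n$-fibres of a function on $\mathscr X_N$ are its restrictions to these sets, viewed as functions on $\mathscr X_n$. Let $\mathscr F_n$ be the set of mass functions on $\mathscr X_N$ all of whose $n$-fibres belong to $\mathscr C_n$.

The independent natural extension $\underline E_N$, with conjugate upper prevision $\overline E_N$, is the smallest many-to-one, and also the smallest many-to-many, independent product of the marginals [7, Thm. 2]. By [7, Thm. 3], a linear prevision dominates it exactly when it gives non-negative expectation to all gambles $h-\underline P_n(h(\cdot,X_{N\setminus\{n\}}))$. Its credal set is therefore (see also [5])

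$$\mathscr E_N=\bigcap_{n\in N}\mathscr F_n .$$

This set contains a positive product mass function, so its positive elements are dense in it.

We write $D(Q\|P):=\sum_xQ(x)\log (Q(x)/P(x))$ and $D(Q\|\mathscr M):=\min_{P\in\mathscr M}D(Q\|P)$. For a credal set $\mathscr M$, the latter is convex and lower semicontinuous in $Q$. We often use Gibbs' inequality: for positive gambles $L$,

$$Q(\log L)\le D(Q\|P)+\log P(L).\tag{1}$$

## 3 Tensorisation

### 3.1 Basic Definitions

The extent to which a mass function $Q$ on $\mathscr X_N$ violates the judgement about $X_n$ is measured by

$$\delta_n(Q):=\sum_{y}Q(X_{N\setminus\{n\}}=y)\,D\big(Q(\cdot\,|\,y)\,\|\,\mathscr M_n\big)=D(Q\|\mathscr F_n),$$

where the second equality follows from the chain rule. The total violation is $\Delta(Q):=\sum_{n\in N}\delta_n(Q)$.

**Definition 1 (Tensorisation).** *A joint lower prevision with credal set $\mathscr M$* tensorises entropy *if $D(Q\|\mathscr M)\le\Delta(Q)$ for all mass functions $Q$ on $\mathscr X_N$.*

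For a product of linear previsions, this is the classical inequality.

**Proposition 1.** *If an independent product with credal set $\mathscr M$ satisfies $D(Q\|\mathscr M)\le K\Delta(Q)$ for some finite $K$ and all $Q$, then it is the independent natural extension.*

*Proof.* We have $\mathscr M\subseteq\mathscr E_N$ because $\underline E_N$ is the smallest independent product. The converse inclusion holds because $\Delta$ vanishes on $\mathscr E_N$. ∎

**Definition 2 (Density ratio class).** *A credal set is a* density ratio class *if it consists of all mass functions $q$ that satisfy some family of inequalities of the form $q(x)\le\kappa q(y)$, where $x$ and $y$ are outcomes and $\kappa\ge0$.*

One inequality per ordered pair of outcomes suffices. We use the name in a wide sense. It covers the intervals of measures of DeRobertis and Hartigan [8], the constant odds-ratio models [19], all linear and all vacuous previsions, and every coherent lower prevision for a binary variable.

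### 3.2 Projecting on a Single Credal Set

The following facts about reverse information projections are essentially known; see [4,10] for (i) and (iii). Part (ii) is an instance of Topkis's lattice argument [18].

**Lemma 1.** *Let $\mathscr M$ be a credal set with a positive element, and $\mathscr C$ its cone. For every positive function $q$, the map $\ell_q(u):=\sum_x[q(x)\log u(x)-u(x)]$ has a unique maximiser $\pi q$ on $\mathscr C$.*

(i) *$\pi q$ is the only positive $u\in\mathscr C$ such that*
$$\textstyle\sum_x u(x)=\sum_x q(x)\quad\text{and}\quad P(q/u)\le1\ \text{ for all }P\in\mathscr M.\tag{2}$$
*The map $\pi$ is positively homogeneous. If $q$ is a mass function, $\pi q$ is the unique minimiser of $D(q\|\cdot)$ on $\mathscr M$.*

*If $\mathscr M$ is a density ratio class, then moreover:*

(ii) *$q\le q'$ implies $\pi q\le\pi q'$;*

(iii) *$\sum_x(q-\pi q)(x)\log(\pi q/p)(x)\ge0$ for all positive $p\in\mathscr C$.*

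*Proof.* The map $\ell_q$ is strictly concave, and tends to $-\infty$ at infinity and at the boundary of the positive orthant. It therefore has a unique maximiser, which is positive. Eq. (2) is the first-order condition for a maximum on a cone, and the rest of (i) follows.

For (ii), let $u:=\pi q$ and $u':=\pi q'$. The cone of a density ratio class is closed under point-wise minima and maxima, and

$$\ell_q(u\wedge u')+\ell_{q'}(u\vee u')-\ell_q(u)-\ell_{q'}(u')=\sum_{x:\,u(x)>u'(x)}(q'-q)(x)\log\frac{u(x)}{u'(x)}\ge0 .$$

So $u\wedge u'$ maximises $\ell_q$, and hence equals $u$.

For (iii), the function $u^{1-t}p^t$ belongs to $\mathscr C$ for $t\in[0,1]$. The derivative of $\ell_q(u^{1-t}p^t)$ at $t=0$ is $\sum_x(q-u)(x)\log(p/u)(x)$, and cannot exceed zero. ∎

### 3.3 Repairing One Variable at a Time

Let $\pi_n$ be the projection that Lemma 1 associates with $\mathscr F_n$. It projects each $n$-fibre separately on $\mathscr C_n$, and preserves the mass of that fibre. The key observation is that it does not undo earlier repairs.

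**Lemma 2.** *Let $\mathscr M_m$ and $\mathscr M_n$ be density ratio classes, with $m\neq n$. If all $m$-fibres of a positive function $R$ belong to $\mathscr C_m$, then so do those of $\pi_nR$.*

*Proof.* Consider an inequality $q(a)\le\kappa q(b)$ defining $\mathscr M_m$, and fix all variables except $X_m$ and $X_n$. Let $R_a$ and $R_b$ be the $n$-fibres of $R$ with $X_m=a$ and $X_m=b$. Then $R_a\le\kappa R_b$. The projection on $\mathscr C_n$ is monotone and positively homogeneous, so it preserves this inequality. ∎

For a positive mass function $Q$, put $Q_0:=Q$ and $Q_n:=\pi_nQ_{n-1}$ for $n\in N$.

**Theorem 1 (Tensorisation).** *The independent natural extension of density ratio classes tensorises entropy. More precisely, for positive $Q$ we have $Q_s\in\mathscr E_N$ and*

$$\sum_{n\in N}D(Q_{n-1}\|Q_n)\le D(Q\|\mathscr E_N)\le D(Q\|Q_s)\le\Delta(Q).\tag{3}$$

*Proof.* By Lemma 2 and induction, $Q_n\in\mathscr F_1\cap\dots\cap\mathscr F_n$. So $Q_s\in\mathscr E_N$, which gives the middle inequality.

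Let $L_n:=Q_{n-1}/Q_n$. By Eq. (2), $P(L_n)\le1$ for all $P\in\mathscr F_n$, so $Q(\log L_n)\le\delta_n(Q)$ by Eq. (1). Summing over $n$ gives the last inequality.

For the first, let $P\in\mathscr E_N$ attain $D(Q\|\mathscr E_N)$. It is positive. Lemma 1(iii), applied to each $n$-fibre, gives

$$D(Q_{n-1}\|P)-D(Q_n\|P)-D(Q_{n-1}\|Q_n)=\sum_x(Q_{n-1}-Q_n)(x)\log\frac{Q_n(x)}{P(x)}\ge0 .$$

Now sum over $n$ and use $D(Q_s\|P)\ge0$.

Finally, let $Q$ be arbitrary and take a positive $P\in\mathscr E_N$. For $0<t<1$, Eq. (3) and the convexity of $\Delta$ give $D((1-t)Q+tP\|\mathscr E_N)\le(1-t)\Delta(Q)$. Let $t\to0$ and use lower semicontinuity. ∎

## 4 Dimension-Free Concentration

Throughout this section the marginals are density ratio classes. They need not be identical, and none of the constants depends on them or on $N$.

### 4.1 A Transport Inequality

The first inequality in Eq. (3) can take the place of the chain rule in Marton's coupling argument [13], [2, Ch. 8].

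**Theorem 2 (Transport).** *Let the marginals be density ratio classes. For every positive mass function $Q$ there is a pair $(X,Y)$ such that $X$ has distribution $Q$, the distribution of $Y$ belongs to $\mathscr E_N$, and*

$$\sum_{n\in N}\mathbb E\big[\Pr(X_n\ne Y_n|X)^2+\Pr(X_n\ne Y_n|Y)^2\big]\le2D(Q\|\mathscr E_N).$$

*Proof.* We build a Markov chain $Z^0,\dots,Z^s$ in which $Z^n$ has distribution $Q_n$. Let $L_n:=Q_{n-1}/Q_n$. At step $n$, the chain moves with probability $(1-1/L_n(Z^{n-1}))_+$. If it moves, it goes to a point of the same $n$-fibre, drawn proportionally to $(Q_n-Q_{n-1})_+$. This produces $Q_n$, because $Q_{n-1}$ and $Q_n$ give the same mass to each $n$-fibre. Given $Z^n$, the probability that step $n$ was a move is $(1-L_n(Z^n))_+$.

Let $X:=Z^0$ and $Y:=Z^s$. Then $X_n\ne Y_n$ exactly when step $n$ is a move. By the Markov property and Jensen's inequality, the $n$-th term of the sum is at most

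$$Q_{n-1}\big((1-1/L_n)_+^2\big)+Q_n\big((1-L_n)_+^2\big)=Q_n\left(\frac{(L_n-1)^2}{\max\{1,L_n\}}\right).$$

Taylor's formula gives $(r-1)^2/\max\{1,r\}\le2(r\log r-r+1)$ for $r>0$. The term is therefore at most $2D(Q_{n-1}\|Q_n)$, and Eq. (3) completes the proof. ∎

**Corollary 1.** *Let the marginals be density ratio classes. Suppose that $f(x)-f(y)\le\sum_{n:\,x_n\ne y_n}\alpha_n(x)$ for all $x$ and $y$, where $\alpha_n\ge0$ and $\sum_n\alpha_n^2\le v$ for some constant $v>0$. Then for all $t>0$,*

$$\overline E_N\big(\{f\ge\overline E_N(f)+t\}\big)\le e^{-t^2/(2v)}\quad\text{and}\quad\overline E_N\big(\{f\le\underline E_N(f)-t\}\big)\le e^{-t^2/(2v)} .$$

*Proof.* Theorem 2 and the Cauchy–Schwarz inequality show that for positive $Q$, the number $Q(f)$ lies within $\sqrt{2vD(Q\|\mathscr E_N)}$ of the interval $[\underline E_N(f),\overline E_N(f)]$. Take a positive $P\in\mathscr E_N$, a number $\lambda>0$, and $Q$ proportional to $Pe^{\lambda f}$. With $D:=D(Q\|P)$,

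$$\log P(e^{\lambda f})=\lambda Q(f)-D\le\lambda\overline E_N(f)+\lambda\sqrt{2vD}-D\le\lambda\overline E_N(f)+\lambda^2v/2 .$$

By density this holds for all $P\in\mathscr E_N$. Markov's inequality with $\lambda=t/v$ gives the first bound. The same argument for $-f$ gives the second. ∎

For example, let the variables take values in $[0,1]$, and let $f$ be convex and 1-Lipschitz for the Euclidean norm on $\mathbb R^N$. Taking for $\alpha_n$ the absolute values of the components of a subgradient gives $v=1$, whatever the number of variables.

### 4.2 Distributions That Attain a Lower or Upper Prevision

Although an element of $\mathscr E_N$ may be strongly dependent, it behaves like a product towards any gamble for which it is extremal. For positive $F$, write $\operatorname{Ent}_P(F):=P(F\log F)-P(F)\log P(F)$. Let $\operatorname{Ent}_n$ and $\operatorname{Var}_n$ denote entropy and variance under $P(\cdot|X_{N\setminus\{n\}})$.

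**Proposition 2.** *Let the marginals be density ratio classes, $F$ a positive gamble, and $P\in\mathscr E_N$. Suppose that either* (i) *$P(F)=\overline E_N(F)$, or* (ii) *$P$ is positive and $P(F)=\underline E_N(F)$. Then*

$$\operatorname{Ent}_P(F)\le\sum_{n\in N}P(\operatorname{Ent}_n(F)).$$

*Proof.* By homogeneity we may assume that $P(F)=1$.

(i) Let $Q:=PF$. By Eq. (1), $\operatorname{Ent}_P(F)=Q(\log F)\le D(Q\|\mathscr E_N)$. The conditionals of $P$ belong to the marginal credal sets, so $\delta_n(Q)\le P(\operatorname{Ent}_n(F))$. Now apply Thm. 1.

(ii) We use a linearised repair. Let $T_n$ be the cone of gambles $h$ such that the $n$-fibres of $P(1+\varepsilon h)$ belong to $\mathscr C_n$ for all small $\varepsilon>0$. Here and below, $P(1+\varepsilon h)$ and similar perturbations are point-wise products. The cone $T_n$ is defined by inequalities $h(x)\le h(y)$, one for each constraint $P(x)\le\kappa P(y)$ that is active on an $n$-fibre. It contains $R/P$ for every $R\in\mathscr F_n$, and all real multiples of indicators of $n$-fibres.

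Let $h^*:=\Pi_nh$ be the orthogonal projection of $h$ on $T_n$ in $L^2(P)$; this is an isotonic regression [14]. For $k\in T_n$ and any function $\theta\ge0$, the gamble $h^*+\varepsilon\theta(h^*)k$ belongs to $T_n$ for small $\varepsilon>0$. Indeed, only the inequalities with $h^*(x)=h^*(y)$ need checking, and these are immediate. Hence

$$P\big((h-h^*)\,\theta(h^*)\,k\big)\le0 .\tag{4}$$

Taking for $k$ plus or minus the indicator of an $n$-fibre shows that $h^*$ is obtained by averaging $h$ over the level sets of $h^*$ within each $n$-fibre. Taking $k=R/P$ and $\theta(h^*)=1/(1+\varepsilon h^*)$ then verifies Eq. (2), so

$$\pi_n\big(P(1+\varepsilon h)\big)=P(1+\varepsilon h^*)\quad\text{for small }\varepsilon>0 .$$

Lemma 2 now implies that $\Pi_nT_m\subseteq T_m$.

Put $F_0:=F$, $F_n:=-\Pi_n(-F_{n-1})$ and $G:=F_s$. By the averaging property, each $F_n$ is positive with $P(F_n)=1$, and $F_{n-1}/F_n$ has conditional expectation one on each $n$-fibre. Eq. (1), applied to each fibre, gives

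$$P\big(F\log(F_{n-1}/F_n)\big)\le P(\operatorname{Ent}_n(F)).$$

It remains to show that $P(F\log G)\le0$. Since $-G$ belongs to every $T_n$, the mass function $P(1-\varepsilon G)/(1-\varepsilon)$ belongs to $\mathscr E_N$ for small $\varepsilon>0$. It must give $F$ expectation at least one, so $P(FG)\le1$. Therefore $P(F\log G)\le P(FG)-1\le0$. ∎

**Corollary 2 (Efron–Stein inequality).** *Let the marginals be density ratio classes. If $P\in\mathscr E_N$ attains $\underline E_N(f)$ or $\overline E_N(f)$, then $\operatorname{Var}_P(f)\le\sum_{n\in N}P(\operatorname{Var}_n(f))$.*

*Proof.* Apply Prop. 2(i) to $1-\varepsilon f$ or $1+\varepsilon f$, respectively, and compare the terms of order $\varepsilon^2$. ∎

### 4.3 The Convex Distance Inequality

Talagrand's convex distance [17] from $x$ to a non-empty event $A$ is

$$d_A(x):=\min_\nu\Big(\sum_{n\in N}\nu(\{y\colon y_n\ne x_n\})^2\Big)^{1/2}=\max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{y\in A}\sum_{n:\,x_n\ne y_n}\alpha_n ,$$

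where $\nu$ ranges over the mass functions on $A$.

**Theorem 3 (Convex distance).** *Let the marginals be density ratio classes. Then for every non-empty $A\subseteq\mathscr X_N$,*

$$\underline E_N(A)\,\overline E_N\big(e^{d_A^2/6}\big)\le1\quad\text{and}\quad\overline E_N(A)\,\underline E_N\big(e^{d_A^2/6}\big)\le1 .$$

*Proof.* We may assume that all elements of $\mathscr E_N$ are positive. To see this, add the inequalities $q(x)\le\kappa q(y)$, for all $x$ and $y$, to each marginal. The resulting joint credal sets have only positive elements, and exhaust the positive elements of $\mathscr E_N$ as $\kappa\to\infty$. Their lower and upper previsions therefore converge to $\underline E_N$ and $\overline E_N$.

We follow the self-bounding method of [1]. Let $g:=d_A^2$, and let $g_n$ be its minimum over the $n$-th variable. The first expression for $d_A$ shows that $0\le g-g_n\le1$. The second, with $\alpha$ optimal at $x$, shows that $\sqrt{g(x)}-\sqrt{g_n(x)}\le\alpha_n$. Hence $\sum_n(g-g_n)^2\le4g$.

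Let $\phi(u):=e^u-u-1$. The entropy of $F$ is at most the expectation of $F\log(F/c)-F+c$, for any constant $c>0$. Using $c=e^{\lambda g_n}$ on each $n$-fibre gives, for every $P$,

$$\sum_nP(\operatorname{Ent}_n(e^{\lambda g}))\le\sum_nP\big(e^{\lambda g}\phi(-\lambda(g-g_n))\big)\le b\lambda^2P(ge^{\lambda g}).\tag{5}$$

Here $b=2$ for $\lambda>0$, since $\phi(-u)\le u^2/2$ for $u\geq0$. For $-1\le\lambda<0$ we take $b=3$, since $\phi(u)\le3u^2/4$ on $[0,1]$.

Let $\psi_P(\lambda):=\lambda^{-1}\log P(e^{\lambda g})$, with $\psi_P(0):=P(g)$, and let $\psi:=\max_{P\in\mathscr E_N}\psi_P$. As $\mathscr E_N$ is a polytope, $\psi$ is a maximum of finitely many smooth functions. It is locally Lipschitz, and wherever it is differentiable its derivative is that of any attaining $\psi_P$.

An attaining $P$ also attains $\overline E_N(e^{\lambda g})$ if $\lambda>0$, and $\underline E_N(e^{\lambda g})$ if $\lambda<0$. In both cases Prop. 2 and Eq. (5) give

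$$\lambda^2\psi_P'(\lambda)=\frac{\operatorname{Ent}_P(e^{\lambda g})}{P(e^{\lambda g})}\le b\lambda^2\,(\lambda\psi_P)'(\lambda).$$

So $(1-2\lambda)\psi(\lambda)$ is non-increasing for $\lambda\ge0$, and $(1-3\lambda)\psi(\lambda)$ is non-increasing on $[-1,0]$. At $\lambda=1/6$ and $\lambda=-1$ we find

$$\log\overline E_N(e^{g/6})\le\psi(0)/4\quad\text{and}\quad\log\underline E_N(e^{-g})\le-\psi(0)/4 .$$

The indicator of $A$ is at most $e^{-g}$, so the first inequality follows. For the second, repeat the argument with $\psi:=\min_{P\in\mathscr E_N}\psi_P$. ∎

## 5 Other Marginals

We now let all $s$ variables have the same credal set $\mathscr M$ on $\mathscr X$, with cone $\mathscr C$. Let $K_s(\mathscr M)\in[0,\infty]$ be the best constant in the inequality $D(Q\|\mathscr E_N)\le K\Delta(Q)$. It is non-decreasing in $s$: multiplying $Q$ by an independent factor from $\mathscr M$ leaves $\Delta$ unchanged and cannot decrease the left-hand side.

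### 5.1 Credal Sets with Non-empty Interior

**Theorem 4.** *Suppose that $\mathscr M$ has non-empty interior in the simplex of mass functions on $\mathscr X$, and is not a density ratio class.*

(i) *There is some $\gamma>1$ such that $K_s(\mathscr M)\ge\gamma^s$ for all sufficiently large $s$.*

(ii) *For every $\eta\in(0,1)$ there are a finite set $N$, a mass function $Q$ and an event $A$ such that $\Delta(Q)\le\eta$, $Q(A)\ge1-\eta$ and $\overline E_N(A)\le\eta$.*

We construct a joint that violates the constraints on a single fibre, but whose repair must spread to exponentially many points.

*Proof. Step 1: a constraint involving three outcomes.* A full-dimensional closed convex set is the intersection of its tangent half-spaces, meaning those that are the unique supporting half-space at some point [15, Thm. 18.8]. For $\mathscr C$ these have the form $\{q\colon a\cdot q\ge0\}$. If every such $a$ had at most two non-zero components, $\mathscr M$ would be a density ratio class. So there is some $p\in\mathscr C$ whose unique supporting half-space has a normal $a$ with at least three non-zero components.

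The point $p$ is positive, since $p(x)=0$ would give the supporting half-space $\{q\colon q(x)\ge0\}$. We normalise it to a mass function. Uniqueness also implies that

$$a\cdot v>0\ \Longrightarrow\ p+\varepsilon v\in\operatorname{int}\mathscr C\ \text{ for all small }\varepsilon>0 .\tag{6}$$

Otherwise the ray from $p$ in direction $v$ would miss $\operatorname{int}\mathscr C$, and separating the two would give a second supporting half-space at $p$.

Since $a\cdot p=0$, there are outcomes $z^+$ and $z^-$ with $a(z^+)>0>a(z^-)$. Choose $\sigma\in\{-1,1\}$ such that at least two components of $\sigma a$ are positive. For every $\xi\in\mathscr X$ there is then a gamble $u_\xi\ge0$ that vanishes at $\xi$ and nowhere else, and satisfies

$$\sigma a\cdot(pu_\xi)>0 .\tag{7}$$

It suffices to make $u_\xi$ large at an outcome other than $\xi$ where $\sigma a$ is positive. Put

$$\beta:=\frac{\min\{a(z^+)^2,a(z^-)^2\}}{\|a\|_2^2},\qquad\rho:=\frac{\max p}{\min p},\qquad c:=\frac{p(z^-)|a(z^-)|}{\|a\|_1},$$

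and fix an integer $k\ge2\rho/\beta$.

*Step 2: the joint.* Let $d\ge1$. We use one variable $X_0$ and, for each $\xi\in\mathscr X$, a block $B_\xi$ of variables arranged in $d$ layers. Each layer has $k$ variables with *base value* $z^+$ and $k$ with base value $z^-$. Thus $s=1+2kd|\mathscr X|$. Write $z_j$ for the base value of variable $j\neq0$, and $z$ for the tuple of these values. Define

$$U_\xi(x):=\sum_{j\in B_\xi}u_{z_j}(x_j),\qquad H(x):=\frac12\sum_{\xi\ne\zeta}U_\xi(x)U_\zeta(x)+\sum_\xi u_\xi(x_0)U_\xi(x).$$

Let $S_\xi$ be the set of points with $x_0=\xi$ at which all blocks other than $B_\xi$ take their base values. These sets are disjoint, and $H$ vanishes on them. Call the $0$-fibre $\{(\xi,z)\colon\xi\in\mathscr X\}$ *central*, and call a fibre *internal* if it is contained in some $S_\xi$.

On every other fibre we have $\sigma a\cdot(pH)>0$. Indeed, along a variable $j\in B_\xi$, the function $H$ is a constant plus

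$$u_{z_j}(x_j)\Big[u_\xi(x_0)+\sum_{\zeta\ne\xi}U_\zeta(x)\Big],$$

and the bracket vanishes only on internal fibres. Along $X_0$, it is a constant plus $\sum_\xi u_\xi(x_0)U_\xi(x)$, and the $U_\xi$ vanish simultaneously only on the central fibre. In both cases the claim follows from Eq. (7) and $a\cdot p=0$.

For $t\ge0$, let $Q^t$ be the mass function

$$Q^t(x):=Z_t^{-1}\big[1+\varepsilon\sigma H(x)+t\,\mathbb I_{S_{z^-}}(x)\big]\prod_jp(x_j),$$

where $Z_t$ normalises. By Eq. (6), we can fix $\varepsilon>0$ such that $Q^0$ is positive and all its fibres that are neither central nor internal lie in $\operatorname{int}\mathscr C$. The same then holds for $Q^t$ when $t$ is small.

The internal fibres of $Q^t$ are multiples of $p$. The central fibre is $\mu p(1+t\mathbb I_{\{z^-\}})$, where $\mu:=Z_t^{-1}\prod_{j\neq0}p(z_j)$. So $Q^0\in\mathscr E_N$, and only the central fibre contributes to $\Delta(Q^t)$. Comparing it with $\mu p$ gives

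$$\Delta(Q^t)\le\mu p(z^-)\big[(1+t)\log(1+t)-t\big]\le\mu t^2 .\tag{8}$$

*Step 3: the cost of repair.* Let $R\in\mathscr E_N$ attain $D(Q^t\|\mathscr E_N)$, and put $W:=R-Q^t$. On every internal fibre, $a\cdot W\ge0$. On the central fibre, $a\cdot W\ge\mu tp(z^-)|a(z^-)|$. So there is some $\xi$ with $|W(\xi,z)|\ge c\mu t$.

Let $Y_l\subseteq S_\xi$ be the set of points that differ from $(\xi,z)$ in exactly one variable in each of the first $l$ layers of $B_\xi$, and nowhere else. Take $x\in Y_{l-1}$, and choose $w\in\{z^+,z^-\}$ such that $a(w)W(x)\le0$. For each of the $k$ variables $j$ in layer $l$ with base value $w$, the $j$-fibre through $x$ is internal. Therefore

$$|a(w)W(x)|\le\sum_{y\ne w}a(y)W(x^{j\to y}),$$

where $x^{j\to y}$ is $x$ with its $j$-th component replaced by $y$. By the Cauchy–Schwarz inequality, $\beta W(x)^2\le\sum_{y\ne w}W(x^{j\to y})^2$. Each point of $Y_l$ arises from at most one triple $(x,j,y)$, so $\sum_{Y_l}W^2\ge k\beta\sum_{Y_{l-1}}W^2$. It follows that

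$$\sum_{Y_d}W^2\ge(k\beta)^dc^2\mu^2t^2 .$$

As $t\to0$ we have $D(Q^t\|R)\le D(Q^t\|Q^0)\to0$, so $R/Q^t\to1$ uniformly. For small $t$ we therefore have $R\le4Q^t$. Also, $Q^t\le2\mu\rho^d$ on $Y_d$. The standard bound $D(Q^t\|R)\ge\sum(\sqrt{Q^t}-\sqrt R)^2$ now gives

$$D(Q^t\|\mathscr E_N)\ge\sum_{Y_d}\frac{W^2}{9Q^t}\ge\frac{c^2}{18}\,2^d\mu t^2 .\tag{9}$$

Eqs. (8) and (9) show that $K_s(\mathscr M)\ge c^22^d/18$ for $s=1+2kd|\mathscr X|$. Since $c$ and $k$ depend only on $\mathscr M$, and $K_s$ is non-decreasing, this proves (i).

*Step 4: independent repetitions.* Choose $d$ such that $c^22^d/18\ge13/\eta^2$. Then choose $t>0$ so small that the estimates above hold, $D:=D(Q^t\|R)\le1$, and $L:=Q^t/R$ satisfies $|\log L|\le1$. Since $u+e^{-u}-1\ge u^2/3$ for $|u|\le1$, and $Q^t(1/L)=1$, we have $Q^t((\log L)^2)\le3D$.

Let $Q$ be the product of $r:=\lceil12/(\eta D)\rceil$ copies of $Q^t$, and let $N$ now index all their variables. Then $12/\eta\le rD\le13/\eta$, and Eqs. (8) and (9) give $\Delta(Q)=r\Delta(Q^t)\le\eta$.

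Let $L_i$ be $L$ applied to the $i$-th copy, and let $A:=\{\sum_i\log L_i\ge rD/2\}$. Chebyshev's inequality gives $1-Q(A)\le12/(rD)\le\eta$.

Under any $P\in\mathscr E_N$, the conditional distribution of one copy given the others has all its fibres in $\mathscr C$. By Eq. (2), it gives $L_i$ expectation at most one. Removing the factors one at a time, we find $P(\prod_iL_i)\le1$. Hence $P(A)\le e^{-rD/2}\le e^{-6/\eta}\le\eta$. ∎

For density ratio classes, in contrast, Thm. 1 and Pinsker's inequality give $Q(A)\le\overline E_N(A)+\sqrt{\Delta(Q)/2}$ for all $N$, $Q$ and $A$.

Theorem 4 applies to the linear-vacuous mixture $\{q\colon q\ge(1-\varepsilon)p_0\}$ when $p_0$ is positive, $0<\varepsilon<1$ and $|\mathscr X|\ge3$, because every facet of its cone involves all outcomes.

### 5.2 The General Case

**Theorem 5 (Characterisation).** *Let $\mathscr M$ be any credal set on a finite set. The following statements are equivalent:* (i) *every finite number of copies of $\mathscr M$ has an independent product that tensorises entropy;* (ii) *the independent natural extension of every finite number of copies of $\mathscr M$ tensorises entropy; and* (iii) *$\mathscr M$ is a density ratio class.*

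*Proof.* By Prop. 1 and Thm. 1, it remains to show that (ii) implies (iii). Take $p$ in the relative interior of $\mathscr M$; it is positive. Let $\mathscr A:=\{v/p\colon v\in\operatorname{span}\mathscr C\}$. This linear space contains the constants, and we first show that it is closed under squaring.

Consider two copies of $\mathscr M$, and a positive $Q\in\mathscr F_2$. By (ii), $D(Q\|\mathscr E_N)\le D(Q\|\mathscr F_1)$. Since $\mathscr E_N\subseteq\mathscr F_1$, and $\pi_1Q$ is the unique minimiser on $\mathscr F_1$, we conclude that

$$\pi_1Q\in\mathscr F_2 .\tag{10}$$

By homogeneity, the corresponding statement holds for the cone of $\mathscr F_2$.

Suppose that $b\in\mathscr A$ but $b^2\notin\mathscr A$. Let $\Pi$ be the orthogonal projection on $\mathscr A$ in $L^2(p)$, and put $g:=b^2-\Pi(b^2)\ne0$ and $h:=b+g$. By the implicit function theorem, the equation

$$\Pi\big((1+\tau h)/v_\tau-1\big)=0$$

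has a smooth solution $v_\tau\in\mathscr A$ for $\tau$ near zero, with $v_0=1$. Since $p$ lies in the relative interior of $\mathscr C$, we have $pv_\tau\in\mathscr C$ for small $\tau$. By Eq. (2), $pv_\tau$ is then the projection of $p(1+\tau h)$ on $\mathscr C$. Expanding the equation gives

$$v_\tau=1+\tau b-\tau^2w+O(\tau^3),\qquad w:=\Pi(gb).$$

Here $w\ne0$, because $\langle w,b\rangle=\langle g,b^2\rangle=\|g\|^2$.

For small $t$, the function $Q(x,y):=p(x)p(y)[1+th(x)b(y)]$ is positive and has all its 2-fibres in $\mathscr C$. Moreover, $\pi_1Q(x,y)=p(x)p(y)v_{tb(y)}(x)$. By Eq. (10), the gamble $y\mapsto v_{tb(y)}(x)$ belongs to $\mathscr A$ for every $x$ and all small $t$. So does its coefficient of $t^2$, which is $-w(x)b^2$. Choosing $x$ with $w(x)\ne0$ gives a contradiction.

So $\mathscr A$ is an algebra, and consists of all gambles that are constant on the atoms of some partition of $\mathscr X$. Every element of $\mathscr M$ is proportional to $p$ on each atom. The credal set $\mathscr M'$ that $\mathscr M$ induces on the atoms has non-empty interior.

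Any joint $Q'$ on tuples of atoms lifts to a joint $Q$ on $\mathscr X_N$, by drawing within each atom independently according to $p$. This lifting preserves $\Delta$. Passing to atoms maps $\mathscr E_N$ into the corresponding set $\mathscr E'_N$ for $\mathscr M'$, so $D(Q'\|\mathscr E'_N)\le D(Q\|\mathscr E_N)$. Hence $K_s(\mathscr M')\le1$ for all $s$, and $\mathscr M'$ is a density ratio class by Thm. 4.

Finally, $\mathscr M$ is described by the equalities $q(x)p(y)=q(y)p(x)$ within atoms, together with the ratio bounds between atoms that define $\mathscr M'$. Given the former, the latter are ratio bounds between single outcomes. ∎

## 6 Conclusions

Tensorisation of entropy is a formal property that, unlike factorisation, singles out the independent natural extension among all independent products. For copies of a marginal on a finite set, it holds in every dimension exactly when that marginal is a density ratio class. For such marginals, and so for all epistemically independent events, judgements of irrelevance alone yield dimension-free concentration for non-linear gambles. For any other marginal with non-empty interior, nearly satisfying the judgements gives no dimension-free guarantee of being near the model they define.

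Three questions remain open. We do not know whether the constant 1/6 in Thm. 3 can be raised to Talagrand's 1/4. Our negative results concern tensorisation itself, and do not exclude a convex distance inequality, with some constant, for other marginals. Finally, for credal sets with empty interior that are not density ratio classes, Thm. 5 rules out the constant 1 but does not in general rule out a larger dimension-free constant.

## References

1. S. Boucheron, G. Lugosi, and P. Massart. On concentration of self-bounding functions. *Electronic Journal of Probability*, 14:1884–1899, 2009.
2. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
3. F. G. Cozman. Concentration inequalities and laws of large numbers under epistemic irrelevance. In *ISIPTA '09*, 2009. Revised version: arXiv:0810.2821.
4. I. Csiszár and F. Matúš. Information projections revisited. *IEEE Transactions on Information Theory*, 49(6):1474–1490, 2003.
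5. J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.
6. G. de Cooman and E. Miranda. Weak and strong laws of large numbers for coherent lower previsions. *Journal of Statistical Planning and Inference*, 138(8):2409–2432, 2008.
7. G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. In *IPMU 2010*. Springer, 2010. Theorem numbers refer to this version. Extended version: *Artificial Intelligence*, 175:1911–1950, 2011.
8. L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.
9. O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 20(3):301–337, 2000.
10. P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society, Series B*, 86(5):1091–1128, 2024.
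11. M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 42(2):700–731, 2013.
12. M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics*, 1:63–87, 1997.
13. K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.
14. T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
15. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
16. N. Seyoum. Exponential concentration inequalities for independent random vectors under sublinear expectations. arXiv:2602.21465, 2026.
17. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
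18. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
19. P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
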